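# When Must One Competitor Stay Silent? Information Disclosure under Correlated Estimation Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Fang, and Huang found that when two sellers compete in a sharing system, at least one of them discloses nothing. Their buyer makes the same error about every missing piece of information. We ask how strongly these errors must be correlated for the conclusion to hold. Two sellers with positive privacy costs choose which of $m$ equally important pieces to disclose and then set prices for a buyer who always purchases. We study pure-strategy equilibria. With Gaussian errors of pairwise correlation $\rho$, a silent seller is guaranteed for all $m$, qualities, and costs exactly when $\rho\ge 1/2$. An approximate version of the guarantee has a sharp threshold at $\rho\sim\kappa\ln m/m$, where $\kappa=0.5936\ldots$. Above it, one seller discloses a vanishing fraction of the pieces. Below it, suitable qualities and small costs let both sellers disclose all pieces but one. If the common part of the errors is uniform, as in the original model, the guarantee fails at every $\rho\in(0,1)$: sellers with similar high qualities and small costs can withhold just one piece between them.

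## I. Introduction

### A. Background and Motivations

A listing in a sharing system is a checklist. A seller of network access may state his operator, bandwidth, coverage, signal quality, and delay, or leave any of these blank. Ding, Fang, and Huang [1] use this example to interpret a seller's disclosure level as the fraction of pieces that he posts. Every two-seller equilibrium in [1, Lemma 3] has a *silent* seller, who posts nothing, however good his commodity and however small his privacy cost.

In that model, one random bias describes the buyer's error about all missing pieces. Hence it matters how many pieces a seller hides, but not which ones. Yet a buyer who overestimates coverage need not overestimate signal quality by the same amount. If her errors differ, two sellers can soften price competition by hiding *different* pieces, and perhaps neither needs to be silent.

### B. Model and Problem Formulation

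We give each piece its own error, which is the sum of a common bias and an independent Gaussian term. The errors have pairwise correlation $\rho$, and the payoff in [1] corresponds to $\rho=1$. We address two questions:

- *How much correlation forces one of two competing sellers to be silent?*
- *When silence is not forced, how much can the quieter seller disclose?*

### C. Contributions

All results concern pure-strategy equilibria with two sellers, positive linear privacy costs, and a buyer who always purchases.

- **An exact threshold for silence.** With a Gaussian common bias and $\rho\ge1/2$, every equilibrium has a silent seller. For each $\rho<1/2$, this fails for some qualities and costs already with two pieces (Theorem 2).
- **A sharp threshold for near-silence.** With a Gaussian common bias, the largest disclosure level that the quieter seller can reach drops from $1-o(1)$ to $o(1)$ at $\rho\sim\kappa\ln m/m$ (Theorem 3). The largest number of pieces that he can post, over all $m$, qualities, and costs, is asymptotic to $\kappa\rho^{-1}\ln\rho^{-1}$ as $\rho\to0$ (Corollary 1).
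- **No threshold for a uniform common bias.** For every $\rho\in(0,1)$ and $m\ge2$, sellers with similar high qualities and small costs can post $m$ and $m-1$ pieces (Theorem 4).

### D. Related Work

*1) Disclosure under competition:* Board [2] and Hotz and Xiao [3] showed that sellers may withhold information to relax price competition. Dearden *et al.* [4] studied a duopoly that discloses two attributes. We follow [1] in taking the buyer's estimates as exogenous, and we allow any number of pieces.

*2) Multidimensional differentiation:* Our game is related to vertical differentiation [5], with pieces in the role of product features. That firms may differ in only one of several dimensions is known from [6], [7], and [8] examines how costs change this outcome.

The closest work is by Runco [9], who considered discrete features and elliptically distributed tastes. There, one firm always includes every feature, perfect correlation gives maximal differentiation, and correlation determines how far the other firm differentiates. The idea that correlation governs the distance between two competitors is thus his. In our game, qualities may lie above or below the buyer's prior, disclosure has a sunk cost, and neither seller need post everything. Our bounds hold uniformly over these parameters. To our knowledge, the two thresholds and the contrast with a uniform common bias are new.

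Section II gives the model. Sections III and IV treat Gaussian and uniform common biases, and Section V concludes. Proofs are in the appendices.

## II. System Model

### A. Strategies of Sellers

There are $m\ge2$ pieces of information. Seller $i\in\{1,2\}$ has quality $Q_i$. He chooses a set $S_i\subseteq\{1,\dots,m\}$ to disclose and a price $p_i\ge0$. His disclosure level is $\alpha_i=|S_i|/m$.

### B. Buyer's Payoff

The buyer purchases from the seller with the larger value of
$$U_i=\alpha_iQ_i+\frac1m\sum_{k\notin S_i}(Q_0+\epsilon_k)-p_i,\qquad \epsilon_k=\tau(\eta_k+\sqrt\lambda\,\xi).$$
Here $Q_0$ is her average prior, $\tau>0$, and the $\eta_k$ are independent standard normal variables. The *common bias* $\xi$ is independent of them, has mean 0 and variance 1, and is either Gaussian or uniform. Thus
$$\rho=\frac{\lambda}{1+\lambda}\in[0,1).$$

Ties favor the seller with the higher perceived quality. This convention matters only when $S_1=S_2$, where it supplies the pure price equilibrium that can fail to exist under the random tie-breaking of [1].

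### C. Sellers' Profits

A seller's profit is his expected revenue minus a privacy cost proportional to $\alpha_i$. We measure money in units of $\tau/m$, write $c_i>0$ for the cost per piece, and put $q_i=(Q_i-Q_0)/\tau$. Define
$$\psi=q_1|S_1|-q_2|S_2|,\qquad w=|S_1\triangle S_2|,\qquad d=\big||S_1|-|S_2|\big|.$$
Seller 1's *advantage* is $\psi$, and seller 2's is $-\psi$. The difference $U_1-U_2$ equals $\psi-p_1+p_2$ plus a *noise* distributed as $\sqrt w\,\eta_1+\sqrt\lambda\,d\,\xi$.

### D. The Game

We use the timing analyzed in [1]. Sellers choose sets simultaneously in Stage I-a, observe them, and choose prices simultaneously in Stage I-b. The buyer chooses in Stage II. An *equilibrium* is a subgame perfect equilibrium in pure strategies. We do not claim that one exists for all parameters.

## III. Gaussian Common Bias

### A. Sellers' Pricing Competition in Stage I-b

If $S_1=S_2$, Bertrand competition gives revenue $\max(\psi,0)$ to a seller with advantage $\psi$. Otherwise the following standard fact applies (cf. [10]).

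**Lemma 1.** *Suppose that the noise has a smooth, positive, symmetric, log-concave density $f$ with distribution function $F$. Then the pure price equilibrium is unique. A seller with advantage $\psi$ earns revenue $F(t)^2/f(t)$, where*
$$\psi=t+\frac{2F(t)-1}{f(t)}.\tag{1}$$
*The right side of (1) is increasing in $t$.*

For Gaussian $\xi$, the noise is normal with variance
$$\sigma^2=w+\lambda d^2.$$
Revenue is therefore $R(\psi,\sigma)=\sigma r(\psi/\sigma)$, where $r(y)$ is the revenue at advantage $y$ under standard normal noise. Put $R(\psi,0)=\max(\psi,0)$ and $r_0=r(0)=\sqrt{\pi/8}$. For $y\neq0$, define
$$J(y)=\frac{y/r(y)}{r_0^{-2}-r(y)^{-2}}.$$

**Lemma 2.** *The function $r$ has the following properties.*

*i) It is positive and strictly convex, with $0<r'<1$ and $r'(0)=1/3$. Moreover, $xr(-x)\sim1/(2\ln x)$ as $x\to\infty$.*

*ii) For all $y$, $\;r(y)-yr'(y)\le\frac{27}{8}\,r(y)(1-r'(y))$.*

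*iii) For $x\ge0$, $\;r(-x)(x+r(-x))\le\frac32r_0^2$. For $x>0$, $\;0<J(-x)\le\frac32r_0^2$.*

*iv) For each integer $V\ge2$, let $y_V$ solve $r(y_V)=r_0\sqrt{V/(V-1)}$. Then*
$$J(y_V)\le\kappa\triangleq J(y_2)=\sqrt2\,r_0y_2=0.5936\ldots,$$
*and $\kappa>\frac32r_0^2=0.5890\ldots$.*

Appendix I proves both lemmas. Part ii) limits how much a seller can gain from noise. Parts iii) and iv) identify the constant in Theorem 3.

### B. Sellers' Information Disclosure in Stage I-a

We first describe the equilibria in which nobody is silent.

**Theorem 1.** *Let $\xi$ be Gaussian and $\lambda>0$. Consider an equilibrium in which both sellers disclose, and label them $H$ and $L$ so that $a=|S_H|\ge b=|S_L|\ge1$. Let $j=|S_L\setminus S_H|$. Then:*

*i) $j<1/\lambda$.*

*ii) If $j=0$, then $1\le d<1/\lambda$.*

*iii) $\lambda d^2\le5w$, $\;d<7/\lambda$, and $w<9/\lambda$.*

*iv) If $b>35/\lambda$, then every piece is disclosed by some seller.*

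The proof is in Appendix II. Two sellers who both disclose differ in only $O(1/\rho)$ pieces, regardless of $m$, qualities, and costs. At larger distances the common bias dominates, and a seller does better by falling silent or by adding his rival's pieces.

### C. How Much Correlation Forces Silence?

**Theorem 2.** *Let $\xi$ be Gaussian.*

*i) If $\rho\ge1/2$, then for all $m$, qualities, and positive costs, every equilibrium has a silent seller.*

*ii) Let $m=2j$ with $\lambda j<1$. For qualities close enough to $Q_0$ and small enough costs, it is an equilibrium for the sellers to disclose complementary halves. In particular, this holds for $m=2$ whenever $\rho<1/2$.*

Appendix II also proves this theorem. Part ii) shows that the bound in Theorem 1 i) is best possible. When there are many pieces, far less correlation suffices to make one seller nearly silent.

**Theorem 3.** *Let $\xi$ be Gaussian, fix $\gamma>0$, and let $m$ be sufficiently large in terms of $\gamma$.*

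*i) If $\gamma<\kappa$ and $\rho\le\gamma\ln m/m$, then a nonempty open set of qualities and positive costs admits an equilibrium with $\alpha_1=\alpha_2=1-1/m$.*

*ii) If $\gamma>\kappa$ and $\rho\ge\gamma\ln m/m$, then for all qualities and positive costs, every equilibrium satisfies*
$$\min(\alpha_1,\alpha_2)\le\frac{35}{\rho m}\le\frac{35}{\gamma\ln m}.$$

**Corollary 1.** *For Gaussian $\xi$, let $B(\rho)$ be the supremum of $\min(|S_1|,|S_2|)$ over all $m$, qualities, positive costs, and equilibria. Then $B(\rho)$ is finite for $\rho>0$, is zero exactly when $\rho\ge1/2$, and satisfies*
$$B(\rho)\sim\frac{\kappa}{\rho}\ln\frac1\rho\qquad(\rho\to0).$$

Both results are proved in Appendix III. For intuition, consider a seller whose rival has quality $q>0$ and posts almost everything. Silence earns roughly $\rho m/(q\ln(1/\rho))$ from very optimistic buyers. Staying close to the rival cannot earn both sellers much more than $\kappa/q$, since otherwise one of them would disclose more. The threshold is where these two revenues meet.

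## IV. Uniform Common Bias

It is remarked in [1] that the distribution of the bias is inessential. Once the pieces have separate errors, the distribution changes the answer.

**Theorem 4.** *Let $\xi$ be uniform and $\rho\in(0,1)$. There is a $\bar q$, depending only on $\rho$, with the following property. For every $m\ge2$, every $q\ge\bar q$, and all $(q_1,q_2,c_1,c_2)$ close enough to $(q,q,0,0)$, there is an equilibrium with*
$$(\alpha_1,\alpha_2)=(1,\,1-1/m).$$

The proof is in Appendix IV. When quality is high, a bounded common bias cannot by itself attract the buyer to the less informative seller. His revenue depends on the independent errors, and it is largest when he hides a single piece. The admissible costs depend on $\rho$, $q$, and $m$, and may be very small.

## V. Conclusion

We asked how much correlation among the buyer's errors forces one of two competitors to be silent in pure-strategy equilibrium. For Gaussian errors, the threshold is $1/2$ for exact silence and asymptotically $\kappa\ln m/m$ for near-silence. For a uniform common bias with independent Gaussian terms, no imperfect correlation suffices. More sellers, mixed equilibria, and pieces of unequal importance remain open.

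## Appendix I: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* At prices $p,p'$, the seller's demand is $F(t)$ with $t=\psi-p+p'$. Best responses are positive. Revenue is log-concave in the seller's own price, so the conditions $p=F(t)/f(t)$ and $p'=F(-t)/f(t)$ are necessary and sufficient. They reduce to (1). By log-concavity, $F(t)/f(t)$ is nondecreasing and $F(-t)/f(t)$ is nonincreasing. Hence the right side of (1) increases from $-\infty$ to $\infty$. ∎

*Proof of Lemma 2.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $z\ge0$, the Mills ratio $M=\Phi(-z)/\varphi(z)$ satisfies
$$\frac{z^2}{1+z^2}\le zM<1,\qquad M^2+2zM\le2,\tag{2}$$
by [11] and [12], respectively. Since $M'=zM-1$, the function $M$ decreases and $zM$ increases.

Write $s=\Phi(t)$ and $\varphi=\varphi(t)$, so that $y=t+(2s-1)/\varphi$ and $r=s^2/\varphi$. Put
$$P=2\varphi+st>0,\qquad N=2-s-tP,\qquad D=3\varphi+(2s-1)t>0,$$
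$$T=s(3-2s)-(1-s)^2st/\varphi.$$
Differentiation gives
$$r'=\frac{sP}{D},\qquad r-yr'=\frac{sN}{D},\qquad r(1-r')=\frac{sT}{D}.$$

*i)* Let $G(t)=s^2/\varphi$. Then $G'=sP/\varphi>0$ and $(\sqrt G)''=s(\varphi^{-1/2})''>0$, so $G$ is strictly convex. Since $y=t+G(t)-G(-t)$,
$$r'=\frac{G'(t)}{1+G'(t)+G'(-t)}.$$
This is strictly increasing, lies in $(0,1)$, and equals $1/3$ at 0. As $t=-z\to-\infty$, we have $x=-y\sim1/\varphi$ and $r\sim\varphi/z^2$. Thus $xr(-x)\sim z^{-2}\sim1/(2\ln x)$.

*ii)* It suffices to show $N\le9/4$ and $T\ge2/3$. For $t\ge0$, we have $N\le3/2$, and (2) gives $T\ge s(2-s)\ge3/4$. For $t=-z<0$, (2) gives
$$N=2+2z\varphi-s(1+z^2)\le2+z\varphi<9/4.$$
Also, $T=s(3-2s)+(1-s)^2zM$ is increasing in $s\in[0,1/2]$ and in $zM\in[0,1]$. Each of the following bounds gives $T>2/3$.

| Range of $z$ | $s\ge$ | $zM\ge$ |
|---|---|---|
| $[0,0.6]$ | $0.274$ | $0$ |
| $[0.6,1.1]$ | $0.135$ | $0.49$ |
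| $[1.1,\infty)$ | $0$ | $0.68$ |

*iii)* Let $t=-z\le0$. The function $r_0\varphi-s(1-s)$ vanishes at $z=0$ and at infinity. Its derivative in $z$ is $\varphi\,(1-2s-r_0z)$, whose second factor is concave and vanishes at 0. Hence $s(1-s)\le r_0\varphi$. Integrating the logarithmic derivative of $s/(1-s)$ then gives $s/(1-s)\le e^{-z/r_0}$. Therefore
$$r(-x)(x+r(-x))=\frac{s^2(1-s)^2}{\varphi^2}+\frac{zs^2}{\varphi}\le r_0^2+r_0ze^{-z/r_0}\le(1+e^{-1})r_0^2.$$

Next define
$$\chi=\frac{r(r-yr')}{2r'}=\frac{s^2N}{2\varphi P}.$$
Since $\mathrm d(y/r)=\chi\,\mathrm d(-r^{-2})$, the value $J(y)$ is the mean of $\chi$ between 0 and $y$ under the positive measure $\mathrm d(-r^{-2})$. Taking derivatives in $t$,
$$P'=s-t\varphi,\qquad N'=-(3-t^2)\varphi-2st,\qquad(\ln\chi)'=\frac{2\varphi}{s}+t+\frac{N'}N-\frac{P'}P.$$
At $t=-z\le0$, (2) gives $P'/P\le1/M$, and $N\ge3s+zP>0$. Consequently
$$N(\ln\chi)'\ge\Big(\frac1M-z\Big)(3s+zP)+N'=\frac{z\varphi}{M}\big(2-2zM-M^2+z^2M^2\big)\ge0.$$
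Thus $0<\chi\le\chi(0)=\frac32r_0^2$ for $t\le0$, which bounds $J(-x)$.

*iv)* For $0\le t\le1/4$, we have $0.386\le\varphi\le0.4$ and $0.5\le s\le0.6$. It follows that
$$0<N\le1.5,\qquad N'\le-1.13,\qquad N''=(3t-t^3)\varphi-2s\le-0.7,$$
$$P\ge0.77,\qquad 0<P'\le0.6,\qquad P''=t^2\varphi\ge0.$$
Hence
$$(\ln\chi)''=2(\ln s)''+(\ln N)''+1-(\ln P)''\le-0.82-1.02+1+0.61<0.$$
So $\chi$ is unimodal on this interval. Its running mean $J$ is also unimodal, because $J'$ has the sign of $\chi-J$, and once $\chi$ falls below $J$ it stays below.

Solving $s^2/\varphi=r_0\sqrt{V/(V-1)}$ gives the following values, to five decimals.

| $V$ | $t$ | $y_V$ | $J(y_V)=r_0y_V\sqrt{V(V-1)}$ |
|---|---|---|---|
| 2 | $0.22085$ | $0.66981$ | $0.59361$ |
| 3 | $0.12836$ | $0.38648$ | $0.59325$ |

The sequence $y_V$ is positive and decreasing, and $J(y_3)<J(y_2)$. Unimodality therefore gives $J(y_V)\le J(y_3)$ for all $V\ge3$. ∎

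## Appendix II: Proofs of Theorems 1 and 2

Write $\sigma_n=\sqrt{n+\lambda n^2}$. This is the noise level when the two sets are nested and differ in $n$ pieces.

Consider a seller with quality $q$, cost $c$, advantage $\psi$, and noise level $\sigma>0$. At $y=\psi/\sigma$, put $g=r'(y)$ and $h=r(y)-yg$. Lemma 2 i) gives
$$R(\psi',\sigma')\ge g\psi'+h\sigma'\qquad\text{for all }\psi'\in\mathbb R,\ \sigma'\ge0,\tag{3}$$
with equality at $(\psi,\sigma)$. In equilibrium, a deviation that changes his number of pieces by $\delta$ and the noise level to $\sigma'$ must therefore satisfy
$$\delta(gq-c)+h(\sigma'-\sigma)\le0.\tag{4}$$

*Proof of Theorem 1.* The sets differ, since otherwise some seller pays a positive cost for no revenue. Thus $w=d+2j\ge1$.

*i)* Suppose $\lambda j\ge1$. Take a seller with advantage at most 0, so that $h>0$. Let $u$ count the pieces that only he discloses, $v$ those that only his rival discloses, and $\ell$ the common ones. Then $u,v\ge1/\lambda$. Put $n=u+v+\ell$.

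Let him choose silence with probability $v/n$ and $S_1\cup S_2$ otherwise. His expected number of pieces is unchanged, so averaging (4) gives
$$n\sigma\ge v\sigma_{v+\ell}+(u+\ell)\sigma_u\ge u\sigma_u+v\sigma_v+\ell\sqrt\lambda\,w.\tag{5}$$
The last step uses $\sigma_{v+\ell}\ge\sigma_v+\sqrt\lambda\,\ell$ and $\sigma_u\ge\sqrt\lambda\,u$.

Now $\sqrt\lambda\,w>\sigma$, because $\lambda w^2-\sigma^2=4\lambda uv-w>0$. Moreover, with $x_1=1/(\lambda u)$ and $x_2=1/(\lambda v)$,
$$(u\sigma_u+v\sigma_v)^2-w^2\sigma^2=\lambda u^2v^2\Big[2\sqrt{(1+x_1)(1+x_2)}+2-3(x_1+x_2)\Big].$$
The bracket is strictly decreasing in each variable on $(0,1]^2$ and vanishes at $(1,1)$. So (5) forces $\ell=0$ and $u=v=1/\lambda$.

In that case, both deviations leave the noise level unchanged. If $q\ne0$, strict convexity of $r$ makes the lottery profitable. If $q=0$, silence keeps the revenue and saves the cost. Either is a contradiction.

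*ii) and iii)* From now on, $q,c,\psi,g,h$, and $R=g\psi+h\sigma$ refer to seller $L$. He gains neither by silence nor by copying $S_H$, so
$$b(gq-c)\ge h(\sigma_a-\sigma),\qquad R+dc\ge\psi+dq.\tag{6}$$
Multiplying the second inequality by $g$ and inserting the first gives
$$hE\ge(1-g)(R+dc),\qquad\text{where}\quad E=\frac{a\sigma-d\sigma_a}{b}=\frac{w+2jd/b}{\sigma+d\sigma_a/a}>0.$$
Thus $h>0$, and Lemma 2 ii) yields $E\ge8\sigma/27$. Put $\theta=\lambda d^2/w$. Since $\sigma_a/a\ge\sqrt\lambda$, we obtain
$$1+\theta+\sqrt{\theta(1+\theta)}\le\frac{27}8\Big(1+\frac{2jd}{bw}\Big).$$

If $j=0$, then $\theta=\lambda d$, and $2+\sqrt2>27/8$ implies $\lambda d<1$. In general, $j\le b$ and $d\le w$, so $1+2\theta\le81/8$ and $\theta<5$. Part i) now gives $(\lambda d)^2<5\lambda d+10$. Hence $\lambda d<7$ and $\lambda w<9$.

*iv)* Suppose that neither seller discloses some piece. If $L$ adds it, the noise level becomes
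$$\sigma'\ge\sqrt{w+\lambda(d-1)^2}\ge\sigma-\lambda d/\sigma\ge\sigma-\sqrt{5\lambda/6},$$
by convexity in $d$ and part iii). Combining (4), (6), and $h>0$ gives $\sigma_a-\sigma\le b\sqrt{5\lambda/6}$. On the other hand,
$$\sigma_a-\sigma\ge\sqrt\lambda\,b-\sqrt w\ge\sqrt\lambda\,b-3/\sqrt\lambda.$$
Thus $\lambda b\le3/(1-\sqrt{5/6})<35$. ∎

*Proof of Theorem 2.* If $\lambda\ge1$ and both sellers disclose, Theorem 1 gives $j=0$ and then $1\le d<1$. This proves i).

For ii), first set all $q_i$ and $c_i$ to zero, so that profit is $r_0\sigma$. Against a rival who discloses one half, any set has $u,v\le j$ in the notation above. Since $\lambda j<1$,
$$\sigma^2=u+v+\lambda(u-v)^2\le2\max(u,v)\le2j,$$
and $\sigma^2=2j$ only if $u=v=j$. The complementary half is thus the unique best response. By continuity, it remains so for nearby qualities and costs. ∎

## Appendix III: Proofs of Theorem 3 and Corollary 1

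**Proposition 1.** *For each $\gamma\in(0,\kappa)$ there is $\lambda_0>0$ such that the following holds for Gaussian $\xi$. If $\lambda=0$, or if $\lambda\le\lambda_0$ and $\lambda m\le\gamma\ln(1/\lambda)$, then it is an equilibrium for each seller $i$ to omit only piece $i$, on a nonempty open set of qualities and positive costs.*

*Proof.* Let $R_*=\sqrt2\,r_0$. Choose $q<y_2$ with $qR_*>\max(\gamma,\frac32r_0^2)$, and first take $q_1=q_2=q$ and zero costs. Each seller earns $R_*$.

Omitting nothing earns $R(q,\sqrt{1+\lambda})$, which is below $R_*$ for small $\lambda$ because $r(q)<R_*$. Copying the rival earns zero. Omitting a third piece instead of his own is a relabeling, which leaves a seller's profit unchanged for all parameters.

Suppose that omitting $d+1\ge2$ pieces earns $R\ge R_*$. The advantage is $-qd$, and $\sigma^2\le2+d+\lambda d^2$. With $x=qd/\sigma$, the definition of $J$ gives $qdR=J(-x)(\sigma^2-R^2/r_0^2)$. Hence
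$$qR_*\le J(-x)(1+\lambda d).\tag{7}$$
By Lemma 2 iii), this forces $\lambda d\ge\delta$ for a constant $\delta>0$. Then $x\ge q/\sqrt{(1+3/\delta)\lambda}$. As $J(-x)\sim xr(-x)$, Lemma 2 i) bounds the right side of (7) by
$$(1+o(1))\frac{1+\lambda m}{\ln(1/\lambda)}\le\gamma+o(1)\qquad(\lambda\to0).$$
This contradicts the choice of $q$. So every deviation other than a relabeling is strictly unprofitable, and the equilibrium persists for nearby qualities and costs. ∎

**Proposition 2.** *For Gaussian $\xi$, take any sequence of games and equilibria with $\lambda b\to\infty$, where $b=\min(|S_1|,|S_2|)$. Then $\lambda\to0$ and $\limsup\lambda b/\ln(1/\lambda)\le\kappa$.*

*Proof.* Call a seller with advantage $\psi\ge0$ the *favorite* and the other seller the *underdog*. Let the favorite have quality $q$ and disclose $n\ge b$ pieces. Put $x=\psi/\sigma$, and let $R_U=\sigma r(-x)$ be the underdog's revenue. Below, $C$ denotes constants that do not depend on the position in the sequence. Theorems 1 and 2 give
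$$\lambda<1,\qquad\lambda d<7,\qquad1\le w\le\sigma^2\le6w\le54/\lambda,\qquad\sigma^2/n\to0.$$
Since silence is available, each seller's total cost is at most his revenue, and
$$R_U\ge\sigma_nr(-X),\qquad X=qn/\sigma_n.\tag{8}$$

*Step 1: We show that $q\le C(1+x)/\sigma$.*

*Case A: the favorite's set contains the underdog's.* Here $w=d$. Let $q_U$ be the underdog's quality. His cost per piece is at most $R_U/b$, and he does not gain by copying. So $dq_U\le\psi+nR_U/b$. Using $nq=\psi+bq_U$, we get
$$wq\le\psi+R_U,\tag{9}$$
which gives the claim.

*Case B: some piece is disclosed only by the underdog.* The favorite does not gain by adding it, so
$$R(\psi+q,\sigma')\le(1+1/n)R(\psi,\sigma),\qquad\sigma'^2=\sigma^2-1+\lambda(1\pm2d).\tag{10}$$
By (3), applied to the favorite,
$$gq\le h(\sigma-\sigma')+\sigma r(x)/n.\tag{11}$$
Here $g\ge1/3$, both $|h|$ and $r(x)$ are at most $C(1+x)$, and $|\sigma-\sigma'|\le16/\sigma$. The claim follows.

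*Step 2: We reduce the proposition to a bound on $qR_U$.* Put $Y=1/(\sigma\sqrt\lambda)\in[54^{-1/2},\lambda^{-1/2}]$. By (8),
$$r(-x)/r(-X)\ge\lambda nY\to\infty.$$
Thus $X\to\infty$, and eventually $q>0$. Step 1 gives $X\le q/\sqrt\lambda\le C(1+x)Y$. By Lemma 2 i), $r(-x)$ is within constant factors of $1/((1+x)\ln(e+x))$ on $x\ge0$. Therefore
$$\lambda n\le C\Big(1+\frac{\ln(e+Y)}{\ln(e+x)}\Big).\tag{12}$$
This forces $Y\to\infty$, that is, $\lambda\sigma^2\to0$. Hence $\lambda\to0$, $\lambda d\to0$, and $\sigma^2/w\to1$.

Along a subsequence with $x\to\infty$, (12) gives $\lambda n=o(\ln(1/\lambda))$. We may therefore assume that $x$ is bounded. Then $X\le C/\sqrt\lambda$, and (8) gives
$$qR_U\ge\frac{\sigma_n^2}{n}\,Xr(-X)\ge(1-o(1))\frac{\lambda n}{\ln(1/\lambda)}.$$

*Step 3: We show that $\limsup qR_U\le\kappa$.* Pass to a subsequence on which the case is fixed and $w$ is either constant or tends to infinity.

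In Case A, (9) and Lemma 2 iii) give $qR_U\le\frac32r_0^2\,\sigma^2/w=\frac32r_0^2+o(1)$.

In Case B with $w\to\infty$, we have $\sigma-\sigma'\sim1/(2\sigma)$, and $h\le r_0$ by convexity. So (11) gives $q\sigma\le\frac32r_0+o(1)$. Since $R_U\le r_0\sigma$, we again get $qR_U\le\frac32r_0^2+o(1)$.

In Case B with $w=V$ constant, $q$ and $\psi$ are bounded. Passing to subsequential limits $q,\psi\ge0$ in (10) gives
$$R(\psi+q,\sqrt{V-1})-R(\psi,\sqrt V)\le0.$$
The left side is nondecreasing in $\psi\ge0$, because $r'$ is increasing and below 1. Hence $R(q,\sqrt{V-1})\le r_0\sqrt V$. Also, $R_U\le r_0\sqrt V$ in the limit. For $V=1$, these give $qR_U\le r_0^2$. For $V\ge2$, they give $q\le y_V\sqrt{V-1}$ and $qR_U\le J(y_V)$.

By Lemma 2 iv), the limit superior is at most $\kappa$ in every case. ∎

*Proof of Theorem 3.* In part i), $\lambda\to0$ uniformly, $\lambda m\le(\gamma+o(1))\ln m$, and $\ln(1/\lambda)\ge(1-o(1))\ln m$. Apply Proposition 1 with a constant between $\gamma$ and $\kappa$.

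If part ii) fails, there are equilibria with $m\to\infty$ and $b>35/\rho>35/\lambda$. Theorem 1 gives $b\ge m-w\ge m-9/\lambda$, so $\lambda b\ge\gamma\ln m-9$. Since eventually $1/\lambda\le m$, Proposition 2 implies $\gamma\le\kappa$, a contradiction. ∎

*Proof of Corollary 1.* Theorem 2 determines when $B(\rho)=0$. Proposition 2 rules out $b\to\infty$ at a fixed $\lambda>0$ and gives the asymptotic upper bound. Proposition 1, with $m=\lfloor\gamma\lambda^{-1}\ln\lambda^{-1}\rfloor$ and $\gamma\uparrow\kappa$, gives the lower bound. ∎

## Appendix IV: Proof of Theorem 4

Put $\mu=\sqrt{3\lambda}$, and first take $q_1=q_2=q$ and zero costs.

*Revenue of a trailing seller.* Consider a seller who discloses $d\ge1$ fewer pieces than his rival, with $d\le w\le3d$. The noise is the sum of a normal variable of variance $w$ and a uniform variable on $[-\mu d,\mu d]$. Convolution preserves log-concavity [13], so Lemma 1 applies. Write $t=-\mu d-\sqrt w\,z$ and $\nu=2\mu d/\sqrt w\ge\mu$, and define
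$$A=\int_z^{z+\nu}\varphi(v)\,\mathrm dv,\qquad\beta=\frac1A\int_z^{z+\nu}\Phi(-v)\,\mathrm dv.$$
Then $f(t)=A/(2\mu d)$ and $F(t)/f(t)=\sqrt w\,\beta$. Lemma 1 gives
$$q-\mu=\frac{2\mu}{A}+\frac{\sqrt w}{d}(z-2\beta),\qquad\text{revenue}=\frac wd\cdot\frac{\beta^2A}{2\mu}.\tag{13}$$

For $z\ge2$, the quantity $A$ decreases in $z$ and increases in $\nu$. The quantity $\beta$ is a mean of the decreasing Mills ratio over $[z,z+\nu]$. It thus decreases in both $z$ and $\nu$, and it is at most $1/2$.

The right side of the first equation in (13) is increasing in $z$ by Lemma 1. For $z\ge2$, it lies between
$$\frac{2\mu}{\Phi(-z)}\qquad\text{and}\qquad\frac{2\mu}{\Phi(-z)-\Phi(-z-\mu)}+\sqrt3\,z.$$
Both bounds equal $\exp((1+o(1))z^2/2)$. Hence $z\sim\sqrt{2\ln q}$ as $q\to\infty$, uniformly in $d$ and $w$.

*Seller 2.* Against full disclosure, omitting $d$ pieces gives $w=d$ and $\nu=2\mu\sqrt d$. Index the quantities in (13) by $d$. For large $q$ and all $d\ge2$,
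$$\frac{z_d-2\beta_d}{\sqrt d}\le\frac{z_d}{\sqrt2}<z_1-2\beta_1.$$
So (13) gives $A_d<A_1$. Since $\nu_d>\nu_1$, this forces $z_d>z_1$, and hence $\beta_d<\beta_1$. Revenue is therefore strictly smaller at $d\ge2$ than at $d=1$. Omitting nothing earns zero.

*Seller 1.* His revenue at the proposed profile is at least $1/(4f(t))=\mu/(2A_1)$, which tends to infinity with $q$. If he omits one piece, he earns at most $\sqrt2\,r_0$. If he omits $d+1\ge2$ pieces, then $w\in\{d,d+2\}$, and (13) bounds his revenue by $3/(2\mu)$.

Thus, for $q$ above a bound that depends only on $\mu$, every deviation other than a relabeling of the omitted piece is strictly unprofitable. The equilibrium persists for nearby qualities and costs. ∎
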